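# Storage Capabilities of Contractive Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The universal approximation theorem for graph neural networks (GNNs) is proved by writing the unfolding tree of a node into the digits of a real-valued state. We ask how much of that tree a given network can hold when its states are exact real numbers. We consider a contractive GNN at its fixed point on the infinite regular tree of degree $\Delta\ge3$, with independent labels from a finite set. The first $d$ levels of the unfolding tree carry on the order of $(\Delta-1)^d$ bits. We prove that, for every analytic transition function, whatever its weights and state dimension, the state holds a vanishing fraction of them. For almost all contractive weights of a sigmoidal network whose hidden layer is at least as wide as the state, it holds only $O(d)$ bits. If the transition function shrinks differences between neighbor states by at most a factor $\sigma$, a state of dimension $s$ holds $O(sd\log(2/\sigma))$ bits. For continuously differentiable networks with fixed $\sigma$ and a fixed contraction constant, this yields a Boolean function of radius $d$ that requires a state dimension exponential in $d$, even with an arbitrary output function. In contrast, an infinitely differentiable, non-analytic transition function can store the whole tree in one number.

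## Keywords

Graph Neural Networks, Unfolding Trees, Over-squashing, Mutual Information, Lower Bounds.

## I. Introduction

A graph neural network summarizes the surroundings of each node in a state vector of fixed dimension. In the original model [2], in graph echo state networks [3] and in implicit GNNs [4], the states are the fixed point of a system of local equations, usually a contraction. In a sparse graph, the number of nodes within distance $d$ typically grows exponentially with $d$. It is therefore natural to ask how much of a neighborhood fits in a state.

Scarselli, Gori, Tsoi, Hagenbuchner and Monfardini [1] gave an optimistic answer. They proved that contractive GNNs with a single state variable approximate in probability every measurable function of the unfolding tree. Their transition function encodes finitely many trees as distinct real numbers, and their output function decodes them. They also observed that learning deteriorates as the required coding becomes more complex.

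Later theory has strengthened the optimistic side. Message passing matches the Weisfeiler–Leman test [5], [6]. With a non-polynomial analytic activation and generic weights, one real feature per node suffices for any finite number of layers [7], [8]. Under Schanuel's conjecture, integer weights suffice for suitable activations [9]. Recurrent networks that are given the size of the graph can compute every computable function that respects this test [10].

The opposite view, known as over-squashing, holds that a small state cannot carry a large neighborhood. It is supported by counting arguments, which assume finite precision [11], [12], and by bounds on derivatives [13], [14]. Neither argument limits a coding like that of [1], since a small derivative only moves information to later digits.

In this paper, we show that the information is in fact absent from the state, no matter how many digits are read. We work with contractive GNNs on the randomly labelled $\Delta$-regular tree, $\Delta\ge 3$, which is the local limit of large random regular graphs. The main result states that **for every analytic transition function, the stable state contains only $o((\Delta-1)^d)$ bits about the neighborhood of radius $d$**. This covers networks of any size built from logistic, tanh, softplus or GELU units, with no condition on the weights other than contraction. Under nondegeneracy assumptions, the bound drops to $O(d)$, the logarithm of the size of the neighborhood. These bounds imply that a specific local Boolean function cannot be predicted from the state. To our knowledge, they are the first bounds on the content of a GNN state, for discrete labels, that restrict neither the precision nor the output function.

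Some ingredients come from other areas. The comparison of entropies in Lemma 5 is related to the projection entropy of iterated function systems [15]. Lemma 4 is a form of the correlation decay known for factors of i.i.d. processes [16], [17]. The Boolean function uses the inner product construction of Chor and Goldreich [18]. The first example of Section IV adapts the coding of [1].

Section II fixes the notation and the model, and Section III states the results. Section IV gives examples that test the hypotheses. The proofs are in Section V, and Section VI concludes.

## II. Graph neural networks

### A. Notation

Fix $\Delta\ge3$ and let $b=\Delta-1$. All graphs are undirected and $\Delta$-regular, and $\mathbb T$ is the infinite $\Delta$-regular tree. We write $\mathrm{ne}[n]$ for the neighbors of $n$ and $B_d(n)$ for the nodes within distance $d$ of $n$.

Fix a probability distribution on a finite set of at least two labels, all of positive probability. Independently of the other nodes, each node $n$ receives a *mark* $\omega_n$. It consists of a label $l_n$ drawn from this distribution and an independent, uniformly random ordering of $\mathrm{ne}[n]$. Non-positional networks ignore the ordering. The marks of a set $S$ are denoted by $\omega_S$.

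Logarithms are in base 2, and $2^{-c_0}$ is the smallest probability of a mark. Entropy and mutual information are denoted by $H$ and $I$.

For adjacent nodes $v,p$ of $\mathbb T$, let $S(v,p)$ be the set of nodes *behind* $v$, i.e. the nodes other than $v$ whose path to $p$ passes through $v$. Let $\mathcal O(v,p)$ be the $\sigma$-field generated by the marks outside $S(v,p)$.

The non-positional unfolding tree with $d$ levels is defined by $T_n^0=l_n$ and
$$T_n^{d+1}=\big(l_n,\{\!\{T_u^d: u\in\mathrm{ne}[n]\}\!\}\big).$$
It carries the same information as the isomorphism type of the labelled ball of radius $d$ around $n$ in the universal cover of the graph (see, e.g., [19]).

### B. The model

The states $x_n\in\mathbb R^s$ and the outputs $o_n$ satisfy
$$x_n=f(l_n,x_{\mathrm{ne}[n]},l_{\mathrm{ne}[n]}),\qquad o_n=g(x_n,l_n),\tag{1}$$
where the neighbors are listed in the order given by $\omega_n$. The *non-positional form* is the special case
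$$x_n=\sum_{u\in\mathrm{ne}[n]}h(l_n,x_u,l_u).\tag{2}$$
Throughout the paper, $f$ is a *contraction*: for some norm on $\mathbb R^s$, some $\mu\in(0,1)$ and all arguments,
$$\|f(l,y,l')-f(l,y',l')\|\le\mu\max_{1\le i\le\Delta}\|y_i-y_i'\|.\tag{3}$$

By Banach's theorem, Eq. (1) has a unique bounded solution on every $\Delta$-regular graph, including $\mathbb T$. This *stable state* satisfies $\|x_n\|\le\rho$, where $\rho=\max\|f(\cdot,0,\cdot)\|/(1-\mu)$. The $D$-th iterate from zero is within $\rho\mu^D$ of it, and its value at $n$ depends only on the marked ball $B_D(n)$.

Smoothness and analyticity of $f$ refer to its state arguments, on all of $\mathbb R^{s\Delta}$. Unless otherwise stated, the graph is $\mathbb T$.

## III. Storage capabilities of GNNs

**Definition 1: STORED INFORMATION**

For adjacent nodes $n,p$, let
$$I_d=I\big(x_n;\omega_{B_d(n)}\big),\qquad J_d=I\big(x_n;\omega_{S(n,p)\cap B_d(n)}\,\big|\,\mathcal O(n,p)\big).\qquad ■$$

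By symmetry, these numbers do not depend on $n$ and $p$. The first measures what the exact state reveals about its neighborhood. The second measures the same for an observer who already knows one whole branch. We will see that
$$I_d\le 2J_d+c_0.\tag{4}$$
On the other hand, the entropy of $T_n^d$ is of order $b^d$ (Lemma 6). A state that encodes the unfolding tree must therefore have $I_d$ of order $b^d$.

**Theorem 1: ANALYTIC NETWORKS FORGET ALMOST EVERYTHING**

Let $f$ be a real-analytic contraction, with any state dimension. Then
$$\lim_{d\to\infty}\frac{J_d}{b^d}=\lim_{d\to\infty}\frac{I_d}{b^d}=0 .$$
The same holds for a contraction of the form (2) with $s=1$, if each $h(l,\cdot,l')$ is analytic outside a finite set, as it is for ReLU networks. ■

No rank or genericity condition appears in Theorem 1. When the messages do not degenerate, much more can be said.

**Definition 2: GAIN**

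Let $X$ be the set of values that a stable state can take on $\mathbb T$. The function $f$ has *gain* $\sigma\in(0,1]$ if, whenever all its state arguments lie in $X$, changing one of them from $y$ to $y'\in X$ changes the value of $f$ by at least $\sigma\|y-y'\|$. ■

**Theorem 2: NETWORKS WITH POSITIVE GAIN**

If $f$ is a contraction with gain $\sigma$, not necessarily differentiable, then for every $d$,
$$J_d\le sd\log\frac{11}{\sigma},\qquad I_d\le 2sd\log\frac{11}{\sigma}+c_0.\qquad ■$$

**Theorem 3: ALMOST ALL WEIGHTS**

Let $f_w$ be jointly analytic in the states and in a weight vector $w$, which ranges over a connected open set $\mathcal W$. Assume that every $f_w$ is a contraction. Assume also that, for one $w_0\in\mathcal W$, the Jacobian of $f_{w_0}$ with respect to each neighbor state is everywhere invertible. Then, for Lebesgue almost every $w\in\mathcal W$, there is a constant $C_w$ such that $I_d,J_d\le C_wd$ for all $d\ge1$. ■

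For instance, take in Eq. (2) the three layered network
$$h=W_2\tanh\big(W_1x_u+W_0[l_n,l_u]+c\big)+c',$$
with at least $s$ hidden neurons. The set $\mathcal W=\{\Delta\|W_1\|\|W_2\|<1\}$ is open and star-shaped. For $w_0$, one may take $W_1=[\mathrm{Id}\;\,0]^\top$ and $W_2=[\mathrm{Id}\;\,0]/(2\Delta)$. Generic weights lose nothing after finitely many layers [7], [8], whereas here they retain only $O(d)$ bits at the fixed point.

A Boolean target needs only one bit of output, and its computation may exploit messages in both directions along an edge. Hence, bounds on stored information do not immediately limit classification. We now define a target for which they do.

Let $v_1,\dots,v_\Delta$ be the neighbors of $n$. Let $t_i$ be the isomorphism type of the labelled rooted tree formed by $v_i$ and $S(v_i,n)\cap B_d(n)$. Let $\pi_d$ be the largest probability of a type, and put $m=\lfloor\log(1/\pi_d)\rfloor$. List the types in a fixed order, and assign each in turn to a vector $e(t)\in\mathbb F_2^m$ that has so far received the least probability. Each vector then receives probability at most $2^{-m}+\pi_d\le2^{1-m}$.

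**Definition 3: THE BRANCH COMPARISON FUNCTION**
$$\tau_d(n)=(-1)^{\sum_{i<k}\langle e(t_i),e(t_k)\rangle}.\qquad ■$$

This is a function of $T_n^d$. It is thus defined on every $\Delta$-regular graph, and it preserves the unfolding equivalence of [1].

**Theorem 4: STORAGE LIMITS PREDICTION**

There is a constant $C$, depending only on $\Delta$ and the label distribution, with the following property. For every continuously differentiable contraction $f$, every $d\ge1$ and every measurable $g$ with values in $[-1,1]$,
$$\big|E[\tau_d(n)\,g(x_n,l_n)]\big|\le\eta_d,\qquad\text{where }\ \eta_d=\frac{C}{b^d}\Big(J_d+s\log\frac2{1-\mu}\Big).\qquad ■$$

We call $E(\tau_d(n)-o_n)^2$ the *error* of a GNN. The constant output $0$ has error $1$.

**Corollary 1: NO ANALYTIC TRANSITION FUNCTION IS UNIVERSAL**

For every analytic contraction $f$, the smallest error on $\tau_d$ over all measurable output functions tends to $1$ as $d\to\infty$. ■

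This is consistent with [1], where $f$ is chosen after the target. It shows that no fixed analytic reservoir serves all local targets. The next corollary allows $f$ to depend on the target.

**Corollary 2: LOWER BOUND ON THE STATE DIMENSION**

If a continuously differentiable contraction with gain $\sigma$ attains error at most $1/2$ on $\tau_d$ with some measurable output function, then
$$s\Big(d\log\frac{11}\sigma+\log\frac2{1-\mu}\Big)\ge\frac{b^d}{4C}.\qquad ■$$

For fixed $\sigma$ and $\mu$, the state dimension must be exponential in $d$. For fixed $s$ and $\mu$, the gain must be doubly exponentially small. Thus a narrow network can exploit its infinite precision only if its messages are extremely degenerate.

**Corollary 3: FINITE GRAPHS**

Let $G$ be a finite $\Delta$-regular graph with independent marks, and let $n$ be a uniformly random node. For $D\ge d$, let $\theta$ be the fraction of nodes whose ball of radius $D$ is not a tree. If $f$ is a continuously differentiable contraction and $g$ is Lipschitz in the state, then the error on $\tau_d$ is at least
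$$1-2\eta_d-2\theta-4\rho\,\mathrm{Lip}(g)\,\mu^D.\qquad ■$$

On a random regular graph with $N$ nodes, $\theta\to0$ in probability for $D=\lfloor\frac14\log_bN\rfloor$. So the bounds persist asymptotically even if $\mathrm{Lip}(g)$ grows like a small power of $N$. We make no claim about unrestricted decoding of exact states on a fixed finite graph.

The theorems have a common explanation. At any precision, the marks behind a node make its state uncertain, and the amount of uncertainty is the same at every node. Suppose that the uncertainty created behind a node at distance $d$ reaches $n$ with a loss of $O(1)$ digits per step. Then this single remote subtree explains all but $O(d)$ of the uncertain digits of $x_n$, and only those remain for the neighborhood. For a general analytic network the loss per step need not be bounded, and the proof of Theorem 1 replaces this estimate with a dimension argument and correlation decay.

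## IV. Examples

### A. A smooth network that stores everything

Analyticity cannot be replaced by infinite differentiability in Theorem 1. Identify the labels with distinct positive integers. Let $\mathcal T_d$ be the set of possible trees $T_n^d$, so that $\log|\mathcal T_d|=O(b^d)$. Choose $\iota_d:\mathcal T_d\to\{1,\dots,K_d\}$ such that a sum of $\Delta$ of its values determines the multiset of arguments. A greedy choice achieves this with $K_d\le\Delta|\mathcal T_d|^{2\Delta}$.

Let $\varepsilon_0=1$ and $\varepsilon_{d+1}=\gamma_d\varepsilon_d/(\Delta K_d)$, where $0<\gamma_d\le\mu2^{-d-5}$. Define
$$z_d(n)=l_n+\sum_{i<d}\varepsilon_{i+1}\sum_{u\in\mathrm{ne}[n]}\iota_i(T_u^i),\qquad z(n)=\lim_{d\to\infty} z_d(n).$$
The number $z_d(n)$ depends only on $T_n^d$, and $0\le z(n)-z_d(n)\le\varepsilon_d/16$. By considering the first level at which two trees of $\mathcal T_d$ differ, we see that their values of $z_d$ are at least $15\varepsilon_d/16$ apart.

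Hence, there is a smooth, compactly supported $\phi_d$, with $|\phi_d'|\le8K_d/\varepsilon_d$, that equals $\iota_d(t)$ within distance $\varepsilon_d/8$ of the value of $z_d$ at each tree $t$. Put
$$h(l,y,l')=\frac l\Delta+\sum_{d\ge0}\varepsilon_{d+1}\phi_d(y).$$
Its Lipschitz constant is at most $\mu/(2\Delta)$. Since $\gamma_d$ can be chosen after $\phi_d$, we can make the $C^d$ norm of the $d$-th term at most $2^{-d}$. Then $h$ is infinitely differentiable.

The numbers $z(n)$ solve Eq. (2), so they are the stable states. They determine $T_n^d$ for every $d$.

### B. Corollary 2 is nearly tight for scalar states

In the preceding example, take $\mu=1/2$ and $\gamma_i=\mu2^{-i-5}$, so that $\log(1/\varepsilon_d)=O(b^d)$. Keep only the terms $i<d$ of $h$. The stable states are then $z_d(n)$.

Now add $\sigma y$ to $h$, where $\sigma=\varepsilon_d/C'$ and $C'$ is a large constant. The states move by at most $\varepsilon_d/16$, so they still determine $\tau_d$. Consider two stable states $y,y'$. If their trees agree on $d-1$ levels, the values of $h$ differ by exactly $\sigma|y-y'|$. Otherwise, they differ by at least $\varepsilon_d/2-\sigma|y-y'|\ge\sigma|y-y'|$.

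This network computes $\tau_d$ exactly with $s=1$ and $\log(1/\sigma)=O(b^d)$. Corollary 2 requires $\log(11/\sigma)=\Omega(b^d/d)$.

### C. Reservoirs on graphs and on sequences

The reservoir $x_n=\tanh(W\sum_ux_u+c_{l_n})$ of [3] is a contraction if $\Delta\|W\|<1$. If $W$ is invertible, it has positive gain: one may take the least singular value of $W$ times the least slope of $\tanh$ on the relevant bounded range. So Theorem 2 applies with explicit constants.

On binary sequences, the linear reservoir $x_t=l_t+x_{t-1}/3$ stores the entire past. Branching is therefore essential to Theorem 1.

## V. Proofs

### A. Preliminary results

Let $v,p$ be adjacent. Clamp $x_v$ to a value $z$, and solve Eq. (1) on $\{p\}\cup S(p,v)$. The resulting state of $p$ is the *response* $R_{v\to p}(z)$.

**Lemma 1:** The map $R=R_{v\to p}$ depends only on the marks outside $S(v,p)$, is $\mu$-Lipschitz, and satisfies $x_p=R(x_v)$. Moreover:

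1. If $f$ is continuously differentiable or analytic, so is $R$. In the analytic case, $R''$ is bounded on bounded sets, uniformly in the marks.
2. If $f$ has gain $\sigma$, the stable states $x,x'$ of two markings that agree outside $S(v,p)$ satisfy $\|x_p-x_p'\|\ge\frac\sigma2\|x_v-x_v'\|$.
3. If $f$ is continuously differentiable and $\partial_vf$ is its Jacobian at node $p$ with respect to $x_v$, then $\|R'(x_v)\xi\|\ge\frac12\|\partial_vf\,\xi\|$ for all $\xi$.

*Proof:* The clamped system is a contraction on the space of bounded families of states, and the stable state solves it when $z=x_v$. The supremum distance $M$ between the solutions for $z$ and $z'$ satisfies $M\le\mu\max(M,\|z-z'\|)$. Hence $M\le\mu\|z-z'\|$.

The map $F$ defining this system inherits the regularity of $f$. Indeed, on bounded sets, a continuous derivative is uniformly continuous, and an analytic function has Taylor expansions with uniform radius and bounds. Since $\|(\mathrm{Id}-F')^{-1}\|\le1/(1-\mu)$, point 1 follows from the implicit function theorem in Banach spaces, in its differentiable and analytic forms [20].

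For point 2, every other neighbor $u$ of $p$ has the same response $R_{p\to u}$ in both markings, so $\|x_u-x_u'\|\le\mu\|x_p-x_p'\|$. The equation at $p$ gives
$$\|x_p-x_p'\|\ge\sigma\|x_v-x_v'\|-\mu^2\|x_p-x_p'\|.$$
Point 3 is the same computation for derivatives. ■

For $r>0$, let $Q_r$ send each point of $\mathbb R^s$ to a nearest point of a fixed maximal $r$-separated set, with ties broken in a fixed order. Then $\|Q_rz-z\|\le r$. By comparing volumes,
$$Q_r\text{ takes at most }(2t+3)^s\text{ values on a set of diameter at most }tr.\tag{5}$$

We use two standard facts [21] about a finite-valued variable $U$. First, lower semicontinuity of relative entropy and Fatou's lemma give
$$I(x_n;U\mid\mathcal F)\le\liminf_{r\to0}I(Q_rx_n;U\mid\mathcal F).\tag{6}$$
Second, if $\mathcal F\subseteq\mathcal G$ and $U$ is independent of $\mathcal G$, then for every variable $Z$,
$$I(Z;U\mid\mathcal F)\le I(Z;U\mid\mathcal G).\tag{7}$$

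To prove Eq. (4), reveal the marks of $B_d(n)$ in three stages: $\omega_n$, then the branch of $p$, then $S(n,p)$. The first stage contributes at most $c_0$. The branch of $p$ lies in $S(n,p')$ for any other neighbor $p'$. So, by Eq. (7), each remaining stage contributes at most $J_d$.

From now on, $u_0,u_1,\dots$ is an infinite path of distinct nodes, and
$$\mathcal O_i=\mathcal O(u_i,u_{i+1}),\qquad q_i=Q_rx_{u_i}.$$
Note that $\mathcal O_0\supseteq\mathcal O_1\supseteq\cdots$. Conditioning on $\mathcal O_i$ means integrating over the marks behind $u_i$.

### B. Proof of Theorem 1: ANALYTIC NETWORKS FORGET ALMOST EVERYTHING

In this proof, $r$ ranges over $\{1,\frac12,\frac13,\dots\}$. For a discrete variable $q$, its *surprise* given $\mathcal F$ is $-\log P(q\mid\mathcal F)$, where $P(q\mid\mathcal F)$ is the conditional probability of the value actually taken. Let $M(i,k)$ be the surprise of $q_k$ given $\mathcal O_i$.

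If $\mathcal F\subseteq\mathcal G$, then $E[P(q\mid\mathcal F)/P(q\mid\mathcal G)]\le1$. By Markov's inequality,
$$P\big(\text{surprise given }\mathcal G>\text{surprise given }\mathcal F+K\big)\le2^{-K}.\tag{8}$$

We first show that, after an initial stretch, surprise is carried along the path with a loss that does not depend on the precision. Then we show that distant surprises are nearly independent. Finally, we combine the two facts.

#### B.1 Transport of surprise

Call a set *$t$-small* if it is contained in a countable union of embedded analytic submanifolds of $\mathbb R^s$ of dimension at most $t$. Only the empty set is $(-1)$-small.

**Lemma 2:** Let $\Phi:\mathbb R^s\to\mathbb R^s$ be analytic, and let $Y$ be a connected analytic submanifold of dimension $t$. Then $\Phi(Y)$ is $t$-small. The image of the points where $\Phi|_Y$ has rank less than $t$ is $(t-1)$-small.

*Proof:* The zero set of a nonzero analytic function on a connected $t$-dimensional chart is $(t-1)$-small. Indeed, at each zero, some partial derivative of order at least $0$ vanishes and has nonzero gradient. The point therefore lies on one of countably many analytic hypersurfaces.

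We use induction on $t$, the case $t=0$ being clear. Let $t'$ be the maximal rank of $\Phi|_Y$. By the constant rank theorem, the open set where the rank is $t'$ has a $t'$-small image. If $t'=0$, this set is all of $Y$. Otherwise, its complement is the common zero set of the minors of order $t'$. Since $Y$ is connected, these do not all vanish identically on any chart. So the complement is $(t-1)$-small, and by induction so is its image. Both claims follow. ■

**Lemma 3:** For every $\delta>0$, there is $j\ge1$ with the following property. For every $k>j$, there is $K$ such that, for all $r$,
$$P\big(M(0,j)>M(0,k)+K\big)\le\delta .$$

*Proof:* Assume first that $f$ is analytic. Fix the marks outside $S(u_0,u_1)$, and let $P_0$ be the resulting conditional probability. By Lemma 1, each variable $Z_k=x_{u_k}$, $k\ge1$, is a fixed analytic function of $Z_{k-1}$.

For each $k$ and $t$, choose a countable union $Y_{k,t}$ of analytic submanifolds of dimension at most $t$ that maximizes $P_0(Z_k\in Y_{k,t})$. The maximum is attained because this class is closed under countable unions. Take these sets increasing in $t$, with $Y_{k,s}=\mathbb R^s$, and put
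$$D_k=\min\{t:Z_k\in Y_{k,t}\}.$$
By maximality, if $Y$ is $t$-small, then $D_k\le t$ almost surely on $\{Z_k\in Y\}$. Lemma 2 now gives $D_{k+1}\le D_k$ almost surely. Hence $D_k$ is eventually equal to a limit $D_\infty$, and $P_0(D_j\ne D_\infty)\to0$.

Let $k>j$, and write $Z_k=\Phi(Z_j)$. Consider the event $D_j=D_k=t$. Almost surely on this event, $Z_j$ lies on a $t$-dimensional manifold of $Y_{j,t}$, at a point where the restriction of $\Phi$ has rank $t$. Otherwise, Lemma 2 would force $D_k<t$. On a neighborhood of such a point in that manifold,
$$\|\Phi(z)-\Phi(z')\|\ge c\|z-z'\|\tag{9}$$
for some $c>0$. Countably many such neighborhoods cover all these points.

Given $\gamma>0$, we can therefore choose finitely many sets, each satisfying Eq. (9), such that the event $\mathcal E$ that $Z_j$ lies in their union has
$$P_0(\mathcal E)\ge P_0(D_j=D_\infty)-\gamma .$$
By Eqs. (5) and (9), on $\mathcal E$ the value $q_j$ belongs to a list of at most $N$ values determined by $q_k$, where $N$ does not depend on $r$.

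The inequality $M(0,j)>M(0,k)+K$ means that $P_0(q_j)<2^{-K}P_0(q_k)$. Sum over the values of $q_k$ and over the members of their lists. This shows that the inequality and $\mathcal E$ hold together with probability at most $N2^{-K}$. Consequently,
$$\Theta_j:=\sup_{k>j}\ \inf_{K\in\mathbb N}\ \sup_r\ P_0\big(M(0,j)>M(0,k)+K\big)\le P_0(D_j\ne D_\infty)\longrightarrow0 .$$

The quantity $\Theta_j$ is a measurable function of the fixed marks, so no measurable choice of the manifolds is needed. By bounded convergence, $E\Theta_j<\delta$ for some $j$. For each $k>j$, a second application of bounded convergence, as $K\to\infty$, proves the claim.

It remains to treat the scalar case of Theorem 1. There, $R_{v\to p}(z)$ is the solution $y$ of
$$y-\sum_{u\in\mathrm{ne}[p],\,u\ne v}h(l_p,R_{p\to u}(y),l_u)=h(l_p,z,l_v).$$
The sum is $\mu^2$-Lipschitz in $y$. So each response is $h(l_p,\cdot,l_v)$ followed by a bi-Lipschitz bijection of $\mathbb R$.

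The $0$-small sets are the countable sets, so $D_k$ is again non-increasing. When $D_j=D_k=0$, single points serve as the sets in Eq. (9). When $D_j=D_k=1$, the variables $Z_j,\dots,Z_{k-1}$ almost surely avoid the non-analytic points, the isolated critical points and the intervals of constancy of $h$, since these send $Z_k$ into a countable set. So Eq. (9) holds near $Z_j$. The rest of the argument is unchanged. ■

#### B.2 Decay of correlations

**Lemma 4:** Let $j,t\ge1$ and $L\ge j+2t$. The variables $M(0,j)$ and $M(L,L+j)$ have the same distribution. If $\varphi$ is a function of the first and $\varphi'$ is a function of the second, both with values in $[0,1]$, then
$$|\mathrm{Cov}(\varphi,\varphi')|\le2b^{-t/2}.$$

*Proof:* Automorphisms of $\mathbb T$ preserve the distribution of the marks and commute with the formation of stable states. This gives the first claim. It also shows that $\varphi$ is invariant under the automorphisms fixing $u_0,\dots,u_j$, and $\varphi'$ under those fixing $u_L,\dots,u_{L+j}$.

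Write $\varphi=\sum_S\varphi_S$ for the orthogonal Efron–Stein decomposition over finite sets of nodes [22], and similarly for $\varphi'$. Delete the edge $(u_{j+t-1},u_{j+t})$, and let $V$ be the component of $u_{j+t}$. For nonempty $S$, put $p_S=|S\cap V|/|S|$.

The automorphisms fixing $u_0,\dots,u_j$ send $V$ to $b^t$ pairwise disjoint sets, and they preserve the weights $\|\varphi_S\|_2^2$. The same argument applies to $\varphi'$ and the complement of $V$. Therefore,
$$\sum_{S\ne\emptyset}p_S\|\varphi_S\|_2^2\le b^{-t},\qquad\sum_{S\ne\emptyset}(1-p_S)\|\varphi_S'\|_2^2\le b^{-t}.$$
The absolute covariance is at most
$$\sum_{S\neq\emptyset}p_S\|\varphi_S\|_2\|\varphi_S'\|_2+\sum_{S\neq\emptyset}(1-p_S)\|\varphi_S\|_2\|\varphi_S'\|_2 .$$
By the Cauchy–Schwarz inequality, each sum is at most $b^{-t/2}$. ■

#### B.3 Conclusion of the proof

Fix $\varepsilon\in(0,1/4)$, and put $\delta=\varepsilon^2/4$. Make the following choices, none of which depends on $r$.

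- Take $j$ from Lemma 3.
- Take $L$ so large that $b^{-L}\le\varepsilon$ and the covariances in Lemma 4 are at most $\delta$.
- Take $K$ from Lemma 3 for $k=L+j$, and enlarge it so that $2^{-K}\le\delta$.

Let
$$A_0=M(0,j),\qquad A_1=M(L,L+j),\qquad A_2=M(0,L+j).$$

*Step 1: THE SURPRISE IS CONCENTRATED.* Lemma 3 gives $P(A_0>A_2+K)\le\delta$, and Eq. (8) gives $P(A_2>A_1+K)\le\delta$. Hence,
$$P(A_0>A_1+2K)\le\varepsilon^2/2.\tag{10}$$
Choose quantiles $a_-,a_+$ of the common distribution of $A_0$ and $A_1$ such that
$$P(A_0<a_-)\le\varepsilon\le P(A_0\le a_-),\qquad P(A_0>a_+)\le\varepsilon\le P(A_0\ge a_+).$$
By Lemma 4, $P(A_0\ge a_+,\,A_1\le a_-)\ge3\varepsilon^2/4$. Comparison with Eq. (10) forces $a_+\le a_-+2K$. Thus, outside an event of probability at most $2\varepsilon+\delta$,
$$A_1\le a_+\le a_-+2K\le A_0+2K\le A_2+3K.\tag{11}$$

*Step 2: INFORMATION ABOUT ONE SUBTREE.* Let $n=u_{L+j}$, $q=q_{L+j}$ and $d>L+j$. The set $S(u_L,u_{L+1})\cap B_d(n)$ has at most $2b^{d-j}$ nodes. Let $U'$ be the marks of those that lie behind $u_0$, and let $U$ be the marks of the others. Then $U$ is $\mathcal O_0$-measurable, and
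$$H(U')\le2c_0b^{d-j-L}\le2\varepsilon c_0b^{d-j}.$$

Let $A_3$ be the surprise of $q$ given $\mathcal O_L$ and $U$. By Eq. (8), $P(A_2>A_3+K)\le\delta$. Together with Eq. (11), this gives $A_1-A_3\le4K$ outside an event of probability at most $3\varepsilon$. Moreover, by Bayes' rule, almost surely
$$A_1-A_3=\log\frac{P(U\mid q,\mathcal O_L)}{P(U)}\le2c_0b^{d-j}.$$
The expectation of $A_1-A_3$ is $I(q;U\mid\mathcal O_L)$, which is therefore at most $4K+6\varepsilon c_0b^{d-j}$. Adding $H(U')$ and using Eq. (6), we obtain
$$I(x_n;U,U'\mid\mathcal O_L)\le4K+8\varepsilon c_0b^{d-j}.\tag{12}$$

*Step 3: SUMMING OVER SUBTREES.* Apply the chain rule to $J_d$. First reveal the marks of $S(n,p)\cap B_j(n)$, which contribute at most $2c_0b^j$. Then, for each of the $b^j$ nodes $v\in S(n,p)$ at distance $j$ from $n$, reveal the marks of $B_d(n)$ behind $v$.

At each of these stages, all the marks already known lie outside the set behind $v$. By Eq. (7) and symmetry, the contribution of the stage is bounded by Eq. (12). Hence,
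$$J_d\le(2c_0+4K)\,b^j+8\varepsilon c_0b^d .$$
Since $j$ and $K$ do not depend on $d$, and $\varepsilon$ is arbitrary, $J_d/b^d\to0$. Eq. (4) gives the statement for $I_d$. ■

### C. Proof of Theorem 2: NETWORKS WITH POSITIVE GAIN

**Lemma 5:** For every contraction, $J_d\le d\,\sup_{r>0}H(q_0\mid q_1,\mathcal O_0)$.

*Proof:* Let $n=u_d$, and let $U$ be the marks of $S(u_d,u_{d+1})\cap B_d(n)$. The nodes behind $u_0$ are at distance more than $d$ from $n$, so $U$ is $\mathcal O_0$-measurable. By symmetry, $H(q_d\mid\mathcal O_d)=H(q_0\mid\mathcal O_0)$. These entropies are finite because the states are bounded. Therefore,
$$\begin{aligned}I(q_d;U\mid\mathcal O_d)&\le H(q_d\mid\mathcal O_d)-H(q_d\mid\mathcal O_0)\\&=\sum_{i=0}^{d-1}\big(H(q_i\mid\mathcal O_0)-H(q_{i+1}\mid\mathcal O_0)\big)\\&\le\sum_{i=0}^{d-1}H(q_i\mid q_{i+1},\mathcal O_0)\le\sum_{i=0}^{d-1}H(q_i\mid q_{i+1},\mathcal O_i).\end{aligned}$$
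All the terms of the last sum are equal, and Eq. (6) concludes the proof. ■

Given $\mathcal O_0$ and $q_1$, the state $x_{u_1}$ lies in a set of diameter at most $2r$. By point 2 of Lemma 1, $x_{u_0}$ lies in a set of diameter at most $4r/\sigma$. By Eq. (5), $q_0$ has at most $(8/\sigma+3)^s\le(11/\sigma)^s$ possible values. Lemma 5 and Eq. (4) prove the theorem. ■

### D. Proof of Theorem 3: ALMOST ALL WEIGHTS

Let $\Omega$ be the compact space of all markings. Let $\varphi(w,\omega)$ be the determinant of the Jacobian of $f_w$ at node $u_1$ with respect to $x_{u_0}$, evaluated at the stable state.

*Step 1: THE DETERMINANT IS RARELY SMALL.* Apply the analytic implicit function theorem in the space of bounded families of states that depend continuously on $\omega$. It shows that $w\mapsto\varphi(w,\cdot)$ is analytic with values in $C(\Omega)$. In particular, all derivatives of $\varphi$ in $w$ are jointly continuous.

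Fix $(w_1,\omega_1)$. Since $\varphi(w_0,\omega_1)\ne0$ and $\mathcal W$ is connected, some directional derivative of $\varphi(\cdot,\omega_1)$, of order $k\ge0$, is nonzero at $w_1$. Its absolute value is at least some $c>0$ near $(w_1,\omega_1)$.

For $k\ge1$, we use the following sublevel estimate [23]: if $|\psi^{(k)}|\ge c$ on an interval, then $\{|\psi|<t\}$ has measure at most $C_k(t/c)^{1/k}$. Apply it on the lines in the chosen direction. It follows that the integral of $\log^+(1/|\varphi|)$ over a small ball around $w_1$ is bounded, uniformly for $\omega$ near $\omega_1$. For $k=0$, this is immediate.

By compactness of $\Omega$ and Fubini's theorem, for almost every $w$ the variable
$$N=\lceil\log^+(1/|\varphi(w,\cdot)|)\rceil$$
has finite mean. Fix such a $w$. The constants below may depend on it.

*Step 2: THE LOSS PER STEP IS BOUNDED.* The Jacobians of $f_w$ are bounded. So, by point 3 of Lemma 1, the response $R=R_{u_0\to u_1}$ satisfies $\|R'(x_{u_0})\xi\|\ge c_12^{-N}\|\xi\|$. Since $R''$ is bounded on bounded sets, there is $c_2>0$ such that
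$$\|R(z)-R(z')\|\ge c_12^{-N-1}\|z-z'\|$$
on the ball of radius $2c_22^{-N}$ around $x_{u_0}$.

Let $q^*=Q_{c_22^{-N}}x_{u_0}$. By Eq. (5), given $N$, the variable $q^*$ has at most $(C_12^N)^s$ values. Given $\mathcal O_0$, $N$, $q^*$ and $q_1$, the displayed inequality and Eq. (5) leave at most $(C_12^N)^s$ values for $q_0$. Finally, $H(N)\le1+EN$. Thus, for every $r$,
$$H(q_0\mid q_1,\mathcal O_0)\le1+EN+2s(\log C_1+EN)<\infty .$$
Lemma 5 and Eq. (4) prove the theorem. ■

### E. Proof of Theorem 4: STORAGE LIMITS PREDICTION

**Lemma 6:** There is $c>0$ such that $m=\lfloor\log(1/\pi_d)\rfloor\ge cb^d$ for all large $d$. Consequently, $H(T_n^d)=\Theta(b^d)$.

*Proof:* A type determines how many leaves carry a given label. This number is binomial with $b^{d-1}$ trials, so $\pi_d\to0$. A type also determines the multiset of the types of its $b$ subtrees, so $\pi_{d+1}\le b!\,\pi_d^b$. Hence, the numbers $y_d=(b!)^{1/(b-1)}\pi_d$ satisfy $y_{d+1}\le y_d^b$ and eventually fall below $1/2$. This proves the first claim.

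Every value of $T_n^d$ has probability at most $\Delta!\,\pi_d^\Delta$, and $T_n^d$ is a function of $O(b^d)$ labels. The second claim follows. ■

Put $\lambda=s\log(2/(1-\mu))\ge1$. By enlarging $C$, we may assume that $d$ is large and that $\lambda\le m/16$, since otherwise $\eta_d\ge1$. By approximation in $L^1$, we may also assume that $g$ is continuous.

*Step 1: CUTTING AN EDGE.* Let $v=v_1$. We condition on $\omega_n$ and $\omega_v$ throughout, and average over them in all bounds involving $J_d$. Let $\alpha$ be the marks of $S(v,n)$ and $\beta$ those of $S(n,v)$. They are independent. Put
$$a=e(t_1),\qquad a'=e(t_2)+\dots+e(t_\Delta).$$
Then $a$ depends only on $\alpha$, and $a'$ only on $\beta$. Each of their values has probability at most $2^{1+c_0-m}$. Moreover,
$$\tau_d(n)=(-1)^{\langle a,a'\rangle}\chi(\beta)$$
for some sign $\chi(\beta)$.

Write $R_\alpha=R_{n\to v}$, $R_\beta=R_{v\to n}$ and $\Pi_0=(x_n,x_v)$. Given $\beta$, the pair $\Pi_0$ is a function of $x_v$. Given $\alpha$, it is a function of $x_n$. So Eq. (7) yields
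$$I(\Pi_0;a)\le J_d,\qquad I(\Pi_0;a')\le J_d .$$

*Step 2: ADDING NOISE.* Let $\xi,\xi'$ be independent of each other and of the marks, and uniform on the ball of radius $r$, with density $k_r$. Let $\Pi=(y,z)$ be the unique solution of
$$z=R_\alpha(y)+\xi,\qquad y=R_\beta(z)+\xi'.$$
Both components of $\Pi$ are within $r/(1-\mu)$ of those of $\Pi_0$. By a change of variables, the density of $\Pi$ given $\alpha,\beta$ is
$$k_r\big(z-R_\alpha(y)\big)\,k_r\big(y-R_\beta(z)\big)\,\Gamma,\qquad\Gamma=\det\big(\mathrm{Id}-R_\beta'(z)R_\alpha'(y)\big).\tag{13}$$
The eigenvalues of $R_\beta'R_\alpha'$ have modulus at most $\mu^2$, so $(1-\mu)^s\le\Gamma\le2^s$.

The information $I(\Pi;\alpha,\beta\mid\Pi_0)$ is at most the logarithm of the largest value of this density times the volume available to $\Pi$ given $\Pi_0$. This is at most $s\log(2/(1-\mu)^2)\le2\lambda$. Hence,
$$I(\Pi;a)\le J_d+2\lambda,\qquad I(\Pi;a')\le J_d+2\lambda.\tag{14}$$

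*Step 3: HEAVY VALUES.* For a point $(y,z)$ and $\zeta\in\mathbb F_2^m$, define
$$\psi(\zeta)=E_\alpha\big[k_r(z-R_\alpha(y))\mathbf 1_{a=\zeta}\big],\qquad\Psi=\sum_\zeta\psi(\zeta).$$
Define $\psi'$ and $\Psi'$ in the same way from $\beta$, $a'$ and the second factor of Eq. (13). Call $\zeta$ *heavy* for $a$ at $(y,z)$ if $\psi(\zeta)>2^{-3m/4}\Psi$, and similarly for $a'$.

At most $2^{3m/4}$ values are heavy at any point. If $a$ were independent of $\Pi$, it would thus be heavy at $\Pi$ with probability at most $2^{1+c_0-m/4}$.

By data processing, an event with probabilities $p$ and $p'$ under two measures satisfies $p\log(1/p')\le1+D$, where $D$ is the relative entropy of the first measure with respect to the second. With Eq. (14), this gives
$$P(a\text{ or }a'\text{ is heavy at }\Pi)\le\frac{2(J_d+2\lambda+1)}{m/4-1-c_0}.\tag{15}$$

*Step 4: THE REMAINING VALUES.* Choose a basis of unit vectors of $\mathbb R^s$ with maximal absolute determinant. In this basis, every minor of an operator of norm at most $1$ has absolute value at most $1$. Indeed, up to sign, it is the determinant of $s$ vectors of the unit ball, divided by that of the basis.

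Expand $\Gamma$ into principal minors and apply the Cauchy–Binet formula. This writes $\Gamma$ as a sum of at most $4^s$ terms, each a signed product of a minor of $R_\alpha'(y)$ and a minor of $R_\beta'(z)$.

Fix $(y,z)$ and one such term. Multiply the corresponding part of Eq. (13) by $\tau_d(n)$ and by the indicator that neither $a$ nor $a'$ is heavy. Since $\alpha$ and $\beta$ are independent, the expectation has the form
$$\sum_{\zeta,\zeta'}(-1)^{\langle\zeta,\zeta'\rangle}\phi(\zeta)\phi'(\zeta'),$$
where $|\phi|\le\psi$, $|\phi'|\le\psi'$, and both functions vanish on heavy values. In particular,
$$\sum_\zeta\phi(\zeta)^2\le2^{-3m/4}\Psi^2,\qquad\sum_\zeta\phi'(\zeta)^2\le2^{-3m/4}\Psi'^2.$$
The Hadamard matrix $((-1)^{\langle\zeta,\zeta'\rangle})$ has operator norm $2^{m/2}$. So the expectation is at most $2^{-m/4}\Psi\Psi'$ in absolute value.

Since the density (13) integrates to $1$, we have $\int\Psi\Psi'\,dy\,dz\le(1-\mu)^{-s}$. The event that neither value is heavy therefore contributes at most
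$$4^s(1-\mu)^{-s}2^{-m/4}\le2^{2\lambda-m/4}\le2^{-m/8}$$
to $|E[\tau_d(n)g(y,l_n)]|$.

Add Eq. (15), and let $r\to0$, so that $y\to x_n$. We obtain
$$\big|E[\tau_d(n)g(x_n,l_n)]\big|\le\frac{2(J_d+2\lambda+1)}{m/4-1-c_0}+2^{-m/8}.$$
By Lemma 6, this is at most $C(J_d+\lambda)/b^d$. ■

### F. Proofs of Corollaries 1, 2 and 3

Truncating $g$ to $[-1,1]$ increases neither the error nor $\mathrm{Lip}(g)$. After truncation, the error is at least $1-2E[\tau_d(n)o_n]$. On $\mathbb T$, this is at least $1-2\eta_d$ by Theorem 4. Corollary 1 now follows from Theorem 1, and Corollary 2 from Theorem 2.

For Corollary 3, consider a node whose ball of radius $D$ is a tree, and couple its marks with those of a ball of $\mathbb T$. The targets agree, and the stable states differ by at most $2\rho\mu^D$. At such a node,
$$E[\tau_d(n)o_n]\le\eta_d+2\rho\,\mathrm{Lip}(g)\,\mu^D .$$
The other nodes contribute at most $\theta$ to the average. ■

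## VI. Conclusions

We have bounded the information held by the exact stable state of a contractive GNN on a randomly labelled regular tree. A smooth transition function can store the whole unfolding tree in one number, but every analytic one retains a vanishing fraction of it. With positive gain, or with almost any weights in the families of Theorem 3, the stored information grows at most linearly with the radius. For such networks, over-squashing cannot be cured by greater precision or by a stronger output function.

Several questions remain open. Theorem 1 gives no rate, and we do not know whether $I_d$ is polynomially bounded for every analytic contraction. Our proofs do not cover ReLU networks that have $s>1$ and no positive gain. Finally, it would be useful to treat irregular random graphs, and to decide whether the factor $d$ between Corollary 2 and the construction of Section IV-B can be removed.
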